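# On the Number of Evaluations Needed to Locate the Extrema of a Semi-Lipschitz Function and to Recover It

Claude

*Autonomous unpublished manuscript*

**Abstract.** For semi-Lipschitz functions with a known constant on an arbitrary quasi-metric space, we determine how many exact evaluations the best deterministic sequential method needs, in the worst case, to locate all points of global maximum and to recover the function uniformly. Up to absolute constant factors in the number of evaluations and in the accuracy, the answers are the logarithms of the numbers of separated and of cyclically separated subsets of a net. In the same sense, comparisons of point values with thresholds attain the Kolmogorov entropy of the normalized class. The proofs extend the central element theorem of Linial and Saks from partial orders to all finite digraphs.

**Mathematics Subject Classification (2020).** Primary 65Y20; Secondary 41A46, 90C26, 05C20.

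**Keywords.** Quasi-metric spaces, semi-Lipschitz functions, sequential methods, optimal recovery, metric entropy.

## 1. Introduction

A sequential method uses the values already observed to decide where a function should be evaluated next. The basic question about a class of functions is how many evaluations the best such method needs, and how much it saves over nodes fixed in advance.

Mustăţa [13] carried the method of Piyavskii [15] and Shubert [16] over to semi-Lipschitz functions on quasi-metric spaces. His aim was to approximate the extreme values and the points where they are attained, and his theorem concerns convergence. For Lipschitz functions on subsets of finite-dimensional normed spaces, the cost of certifying the maximum is studied in [1], [2], [19]. In the worst case over a Lipschitz class, sequential search gains nothing (Sukharev [17]). For uniform recovery, it gains at most a factor two in the error on any convex symmetric class (see [14]).

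Semi-Lipschitz classes need not be symmetric, and then the gain can be large. Its size is known in particular cases, notably for monotone Hölder functions on an interval (Korneichuk [7]) and for monotone Boolean functions on a finite partially ordered set (Linial and Saks [9], [10]). In the following we treat all quasi-metric spaces.

We begin with the framework. A *quasi-metric* on a non-empty set $X$ is a function $d:X\times X\to[0,\infty)$ which satisfies the triangle inequality and for which $d(x,y)=d(y,x)=0$ exactly when $x=y$. Put $d^s(x,y)=\max\{d(x,y),d(y,x)\}$ and fix $\theta\in X$. No compactness or further separation property is assumed. All logarithms written $\log$ have base $2$.

Let
$$\mathcal F=\{f:X\to\mathbb R:\ f(x)-f(y)\le d(x,y)\text{ for all }x,y\in X\},\qquad \mathcal F_0=\{f\in\mathcal F: f(\theta)=0\}.$$
Throughout, *semi-Lipschitz* means with constant $1$. A known constant $q>0$ is handled by replacing $d$ with $qd$. Write $M_f=\sup f$ and $E_f=\{x:f(x)=M_f\}$.

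All methods are deterministic and receive exact values. The *cost* of a method is the supremum, over $f\in\mathcal F$, of the number of evaluations it makes. We agree that it makes at least one. The work of choosing the nodes is not counted.

**Definition 1.1.** Let $\varepsilon>0$.

(a) $L(\varepsilon)$ is the least cost of returning, for every $f\in\mathcal F$, a number $M$ and a set $E$ such that
$$|M-M_f|\le\varepsilon,\qquad E_f\subset E\subset\{x:f(x)\ge M_f-\varepsilon\}.$$

(b) $R(\varepsilon)$ is the least cost of returning, for every $f\in\mathcal F$, a function $h$ with $\sup|f-h|\le\varepsilon$.

(c) $Q(\varepsilon)$ is the least number of sequentially chosen questions "is $f(x)\ge t$?" which suffices to return such an $h$ for every $f\in\mathcal F_0$.

Each quantity is infinite if no method exists. Problem (b) is the same as estimating the supremum of $f$ on all non-empty subsets of $X$ at once.

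**Definition 1.2.** A finite set $A\subset X$ is called

- *$\varepsilon$-discrete* if $d^s(a,b)\ge\varepsilon$ for all distinct $a,b\in A$;
- *$\varepsilon$-separated* if $d(a,b)\ge\varepsilon$ for all ordered pairs of distinct $a,b\in A$;
- *cyclically $\varepsilon$-separated* if, for all $m\ge2$ and all distinct $a_1,\dots,a_m\in A$,
$$d(a_1,a_2)+\dots+d(a_{m-1},a_m)+d(a_m,a_1)\ge m\varepsilon.$$

With $S$ ranging over the $\varepsilon$-discrete sets, put $P(\varepsilon)=\sup_S|S|$ and
$$\Lambda(\varepsilon)=\sup_S\log\#\{A\subset S: A\text{ is }\varepsilon\text{-separated}\},$$
$$\Gamma(\varepsilon)=\sup_S\log\#\{A\subset S: A\text{ is cyclically }\varepsilon\text{-separated}\}.$$

The empty set is counted, so that $\log(1+P)\le\Lambda\le\Gamma\le P$. In a metric space $\Lambda=\Gamma=P$. In a quasi-metric space the three can have different orders of growth (Remark 3.6).

Finally, let $K(\varepsilon)$ be the Kolmogorov entropy [6] of $\mathcal F_0$. This is the logarithm of the least number of closed uniform balls of radius $\varepsilon$, with arbitrary centres, which cover $\mathcal F_0$.

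We prove that, for every quasi-metric space and every $\varepsilon>0$,
$$\tfrac13\,\Lambda(5\varepsilon)\le L(\varepsilon)\le104\,\Lambda(\varepsilon/6),\tag{1.1}$$
$$\tfrac1{11}\,\Gamma(25\varepsilon)\le R(\varepsilon)\le53\,\Gamma(\varepsilon/2),\tag{1.2}$$
$$K(\varepsilon)\le Q(\varepsilon)\le52\,K(\varepsilon/13).\tag{1.3}$$
The quantity $\Gamma$ also governs the maximization of a difference of two semi-Lipschitz functions (Corollary 3.3). Recovery from fixed nodes is governed by $P$ (Remark 3.5), so the gain of sequential recovery is the passage from $P$ to $\Gamma$.

The closest earlier result is the theorem of Linial and Saks [9], by which an ideal of a finite partial order can be identified with $O(\log N)$ questions, where $N$ is the number of ideals. It does not apply directly here, because the relation $d(x,y)<\varepsilon$ is not transitive.

The general bounds for convex classes in [8] and [18] lose a power of the number of evaluations. For example, Ullrich [18] shows that a bounded convex class with $n$-th entropy number $r$ can be recovered from $n$ fixed nodes with optimal error at most $(n+1)r$, and that the factor has the right order in that generality. By (1.3), if $2^n$ balls of radius $r$ cover $\mathcal F_0$, then $52n$ sequential one-bit observations give error $13r$.

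## 2. Results

Let $v$ be semi-Lipschitz on a finite non-empty set $Z\subset X$. Its *minimal* and *maximal extensions* are
$$u(x)=\max_{z\in Z}\{v(z)-d(z,x)\},\qquad U(x)=\min_{z\in Z}\{v(z)+d(x,z)\}.\tag{2.1}$$
Both belong to $\mathcal F$ and agree with $v$ on $Z$, and every extension of $v$ in $\mathcal F$ lies between them ([12], [13]; the metric case is due to McShane [11]). Giving a point $x$ any value in $[u(x),U(x)]$ keeps $v$ semi-Lipschitz. For $Z=\emptyset$ we put $u=-\infty$ and $U=+\infty$.

We say that $w:A\to\mathbb R$ has *slack* $\gamma>0$ if
$$w(a)-w(b)\le d(a,b)-\gamma\quad\text{for all distinct }a,b\in A.$$
We write $\operatorname{osc}_S\varphi=\max_S\varphi-\min_S\varphi$.

**Lemma 2.1.** *Let $S$ be $\varepsilon$-discrete and $0<\gamma\le\varepsilon$.*

(a) *A finite set is cyclically $\gamma$-separated if and only if it carries a function with slack $\gamma$.*

(b) *The union of two cyclically $\varepsilon$-separated subsets of $S$ is cyclically $(\varepsilon/2)$-separated.*

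(c) *Let $F,F'$ be the minimal extensions of functions with slack $\gamma$ on non-empty sets $C,C'\subset S$. If $\operatorname{osc}_S(F-F')<\gamma$, then $C=C'$.*

*Proof.* (a) This is the usual criterion for the existence of a potential. Summing the slack inequalities around a cycle gives one implication. Conversely, give each ordered pair of distinct points the weight $d(a,b)-\gamma$. No cycle has negative weight. Hence we may take for $w(a)$ the least weight of a walk starting at $a$, the trivial walk included.

(b) A cycle with two points has length at least $\varepsilon$, since $S$ is $\varepsilon$-discrete. A cycle with $m\ge3$ points has at least $\lceil m/2\rceil\ge2$ points in one of the two sets. Omitting the other points does not increase its length, which is therefore at least $m\varepsilon/2$.

(c) Let $c\in C$. Choose $c'\in C'$ with $F'(c)=F'(c')-d(c',c)$, and then $c''\in C$ with $F(c')=F(c'')-d(c'',c')$. We have
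$$\begin{aligned}d(c'',c)\le d(c'',c')+d(c',c)&=F(c'')-F(c)+(F-F')(c)-(F-F')(c')\\&<F(c'')-F(c)+\gamma.\end{aligned}$$
The slack condition forces $c''=c$. Then $d(c,c')+d(c',c)<\varepsilon$, so $c=c'\in C'$. The reverse inclusion follows by symmetry. □

An exact real value may carry arbitrarily many bits. The next lemma allows us to use counting arguments nevertheless. The *transcript* of a method on a function is the sequence of values it receives.

**Lemma 2.2.** *Fix a sequential method of cost $n$ and a number $\tau>0$. To each $f\in\mathcal F$ one can assign $\tilde f\in\mathcal F$ so that:*

(a) $f\le\tilde f\le f+\tau$;

(b) *if $f\le m\tau$ for an integer $m$, then $\tilde f\le m\tau$;*

(c) *for every $g:X\to\mathbb R$ and every integer $m\ge1$, the functions $\tilde f$ with $g\le f\le g+m\tau$ have at most $(m+1)^n$ different transcripts.*

*Proof.* Run the method with the following answers $v$. At a node $x$, let $u,U$ be the extensions (2.1) of the earlier answers. Let $v(x)$ be the point of $[u(x),U(x)]$ nearest to $r(x)=\tau\lceil f(x)/\tau\rceil$. The answers remain semi-Lipschitz.

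Suppose that $f\le v\le f+\tau$ at the earlier nodes. Then $U\ge f$ and $u\le f+\tau$ on $X$. Thus $[u(x),U(x)]$ meets the interval $[f(x),f(x)+\tau]$. This interval contains $r(x)$, so it contains $v(x)$ too. By induction, $f\le v\le f+\tau$ at all nodes.

Put $\tilde f=\max\{f,u\}$, where $u$ is the minimal extension of all the answers. Then $\tilde f\in\mathcal F$ satisfies (a). It agrees with $v$ at the nodes, so the answers are its transcript.

If $f\le m\tau$, then $r\le m\tau$. Since $v(x)\le\max\{r(x),u(x)\}$ at each step, all answers are at most $m\tau$ by induction. This gives (b).

Finally, the earlier answers determine the next node $x$, and together with $r(x)$ they determine the next answer. In (c) there are at most $m+1$ possibilities for $r(x)$. □

We now come to the result which selects the nodes.

**Definition 2.3.** Let $V$ be a finite non-empty set. Let $\mathcal A$ be a family of subsets of $V$ which contains all singletons and is closed under taking subsets. A *shadow* is a map $\sigma:\mathcal A\to2^V$ such that $A\subset\sigma(A)$ for every $A\in\mathcal A$, and
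$$\bigcup_{i=1}^k\Big(A_i\setminus\bigcup_{j\ne i}\sigma(A_j)\Big)\in\mathcal A\quad\text{for all }k\ge1\text{ and }A_1,\dots,A_k\in\mathcal A.\tag{2.2}$$

**Theorem 2.4.** *Let $\sigma^+,\sigma^-$ be two shadows on $\mathcal A$. There exists $x\in V$ such that, for each of the two signs,*
$$\#\{A\in\mathcal A:x\in\sigma^\pm(A)\}\ge|\mathcal A|/75.$$

Such a point will be called *central*. The proof compares the entropy of a random set with that of a union of independent copies, an idea used by Gilmer [5] for union-closed families. Here the copies must first be thinned, since their union need not belong to $\mathcal A$.

*Proof.* Denote Shannon entropy by $\mathsf H$ and mutual information by $\mathsf I$. Put $h=\log|\mathcal A|>0$. Every member of $\mathcal A$ has at most $h$ elements, because all its subsets belong to $\mathcal A$.

Let $A$ be uniformly distributed on $\mathcal A$, and suppose that no point is central. Then there is a partition $V=V^+\cup V^-$ with $\mathbb P(x\in\sigma^\pm(A))<1/75$ for $x\in V^\pm$. Since
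$$h=\mathsf H(A)\le\mathsf H(A\cap V^+)+\mathsf H(A\cap V^-),$$
one of the two parts, say $W$, satisfies $\mathsf H(A\cap W)\ge h/2$. Let $\sigma$ be the corresponding shadow.

Take independent copies $A_1,\dots,A_{16}$ of $A$, and put
$$B_i=A_i\cap W,\qquad T_i=W\setminus\bigcup_{j\ne i}\sigma(A_j),\qquad J_i=B_i\cap T_i.$$
The set $T_i$ is independent of $B_i$. It contains any given point of $W$ with probability at least $1-15/75=4/5$.

The sets $J_i$ are disjoint, because $A_j\subset\sigma(A_j)$. By (2.2), their union $J$ belongs to $\mathcal A$. Given $J$, the tuple $\mathbf J=(J_1,\dots,J_{16})$ has at most $16^{|J|}$ values. Hence
$$\mathsf H(\mathbf J)\le\mathsf H(J)+4\,\mathbb E|J|\le5h,\qquad \frac45\sum_i\mathbb E|B_i|\le\mathbb E|J|\le h.\tag{2.3}$$

Next we use the argument of Shearer's inequality [3]. Order $W$, and let $h_x$ be the entropy of the indicator of $x\in B_i$, conditional on the indicators of the preceding points. Then $\sum_xh_x=\mathsf H(B_i)$. For a fixed $T\subset W$, the chain rule gives $\mathsf H(B_i\cap T)\ge\sum_{x\in T}h_x$. Averaging over $T=T_i$, we obtain
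$$\mathsf H(J_i)\ge\mathsf H(J_i\mid T_i)\ge\tfrac45\mathsf H(B_i)\ge\tfrac25h.$$
As $J_i\subset B_i$, we also have $\mathsf H(J_i\mid B_i)\le\mathbb E|B_i|$. Therefore
$$\mathsf I(B_i;J_i)\ge\tfrac25h-\mathbb E|B_i|.$$

Put $\mathbf B=(B_1,\dots,B_{16})$. The independence of the $B_i$ and the second inequality in (2.3) give
$$\mathsf H(\mathbf J)\ge\mathsf H(\mathbf B)-\mathsf H(\mathbf B\mid\mathbf J)\ge\sum_i\mathsf I(B_i;J_i)\ge\frac{32}5h-\frac54h>5h.$$
This contradicts the first inequality in (2.3). □

Our digraphs have no loops, but opposite arcs are allowed. A set of vertices is *independent* if no arc joins two of its elements. Let $i(D)$ be the number of independent sets of $D$, the empty set included. Put $N^+[x]=\{x\}\cup\{y:x\to y\}$ and $N^-[x]=\{x\}\cup\{y:y\to x\}$.

**Corollary 2.5.** (a) *Every finite non-empty digraph $D$ has a vertex $x$ such that each of $N^+[x]$ and $N^-[x]$ meets at least $i(D)/75$ independent sets.*

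(b) *Repeatedly choose such a vertex $x$ in the remaining induced digraph, and delete either $N^+[x]$ or $N^-[x]$. Whichever alternatives are taken, no vertex remains after at most $52\log i(D)$ steps.*

*Proof.* The maps $A\mapsto\bigcup_{a\in A}N^\pm[a]$ are shadows on the family of independent sets, so (a) follows from Theorem 2.4. Each deletion multiplies the number of independent sets by at most $74/75$, and this number is always at least $1$. Since $75\ln2<52$, we obtain (b). □

We call the procedure in (b) *elimination*.

**Remark 2.6.** In a partial order, draw $x\to y$ when $x<y$. The independent sets are the antichains. Those missing $N^+[x]$ correspond to the ideals which omit $x$. Those missing $N^-[x]$ correspond, through complements of filters, to the ideals which contain $x$. Thus (a) contains the theorem of Linial and Saks [9], whose constant in this case is larger, namely $(3-\log5)/4$.

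## 3. The sequential methods

In the descriptions of the methods we suppose that $P(\varepsilon)<\infty$. We fix a maximal $\varepsilon$-discrete set $S$ containing $\theta$, and a map $\pi:X\to S$ with
$$d^s(x,\pi(x))<\varepsilon,\qquad x\in X.\tag{3.1}$$

The first method locates the maximum. Let $D$ be the digraph on $S$ in which $x\to y$ when $x\ne y$ and $d(x,y)<\varepsilon$. Its independent sets are the $\varepsilon$-separated subsets of $S$. Perform elimination on $D$ twice, evaluating $f$ at each chosen vertex $x$.

1. In the first run, always delete $N^-[x]$. Let $M$ be the largest value observed.
2. In the second run, start again from $D$. If $f(x)\ge M-2\varepsilon$, delete $N^+[x]$ and call the deleted vertices *accepted*. Otherwise delete $N^-[x]$ and call the deleted vertices *rejected*.

Return $M$ and $E=\{x\in X:\pi(x)\text{ is accepted}\}$.

**Theorem 3.1.** *For every quasi-metric space and every $\varepsilon>0$,*
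$$L(6\varepsilon)\le104\,\Lambda(\varepsilon),\qquad\Lambda(\varepsilon)\le3\,L(\varepsilon/5).$$

*Proof.* For the first inequality we may suppose that $\Lambda(\varepsilon)<\infty$, so that $P(\varepsilon)<\infty$. By Corollary 2.5, the method makes at most $104\Lambda(\varepsilon)$ evaluations.

For each $s\in S$ there is a node $z$ of the first run with $d(s,z)<\varepsilon$. With (3.1), this gives $M\le M_f\le M+2\varepsilon$. At accepted vertices $f>M-3\varepsilon$, and at rejected vertices $f<M-\varepsilon$. Hence $f>M-4\varepsilon\ge M_f-6\varepsilon$ on $E$, while $f<M\le M_f$ outside $E$. This proves the first inequality.

For the second, take a method of cost $n\ge1$ and accuracy $\varepsilon/5$, and any $\varepsilon$-discrete set $S$. For each non-empty $\varepsilon$-separated $A\subset S$, put
$$f_A(x)=\max\Big\{0,\ \varepsilon-\min_{a\in A}d(a,x)\Big\}.$$
Then $f_A\in\mathcal F$ and $0\le f_A\le\varepsilon$. Apply Lemma 2.2 with $\tau=\varepsilon/4$. The functions $\tilde f_A$ have at most $5^n$ transcripts, and $\tilde f_A$ attains its maximum $\varepsilon$ at every point of $A$.

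The set $E$ returned for $\tilde f_A$ therefore contains $A$. Moreover, $f_A\ge\varepsilon-\varepsilon/5-\varepsilon/4>\varepsilon/2$ on $E$. So for every $x\in E$ there is $a\in A$ with $d(a,x)<\varepsilon/2$.

Suppose that $A$ and $A'$ give the same $E$, and let $a\in A$. There are $a'\in A'$ and $a''\in A$ with $d(a',a)<\varepsilon/2$ and $d(a'',a')<\varepsilon/2$. Since $A$ is $\varepsilon$-separated, $a''=a$. Then $d^s(a,a')<\varepsilon$, so $a=a'$. By symmetry, $A=A'$.

Thus $S$ has at most $5^n+1\le2^{3n}$ $\varepsilon$-separated subsets. □

Reversing the arguments of $d$ does not change $\Lambda$, so the same bounds hold for locating the minimum.

The second method closes the gap between the minimal and the maximal extension. It begins by evaluating $f(\theta)$. At each later stage, let $u,U$ be the extensions (2.1) of the values known so far. A *witness* for a set $A\subset S$ is a function $w$ on $A$ with slack $\varepsilon$ such that
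$$u(a)+\varepsilon\le w(a)\le U(a)-\varepsilon,\qquad a\in A.\tag{3.2}$$
Let $\mathcal A$ be the family of sets which have a witness. It is closed under taking subsets, and its singletons are the points of
$$V=\{s\in S:U(s)-u(s)\ge2\varepsilon\}.$$
If $V=\emptyset$, the method stops and returns $(u+U)/2$.

Suppose that $V\ne\emptyset$. The witnesses for $A\in\mathcal A$ form a compact set, closed under pointwise maxima and minima. Hence there are a least witness $w_A^-$ and a greatest witness $w_A^+$. Put
$$\sigma^-(A)=\{x\in V:\ w_A^-(a)-d(a,x)>u(x)\text{ for some }a\in A\},$$
$$\sigma^+(A)=\{x\in V:\ w_A^+(a)+d(x,a)<U(x)\text{ for some }a\in A\}.$$

These maps are shadows. Indeed, (3.2) gives $A\subset\sigma^\pm(A)$, so the parts of the union (2.2) are disjoint. On the $i$-th part put $w=w^\pm_{A_i}$. Only the slack between different parts has to be checked. Let $a$ lie in the $i$-th part and $b$ in another, so that $b\notin\sigma^\pm(A_i)$. For $\sigma^-$ and $\sigma^+$, respectively, we get
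$$w(a)-d(a,b)\le u(b)\le w(b)-\varepsilon,\qquad w(a)+d(b,a)\ge U(b)\ge w(b)+\varepsilon.$$
The roles of $a$ and $b$ can be exchanged, so in both cases $w$ is a witness.

The method now evaluates $f$ at a central point given by Theorem 2.4, updates $u$ and $U$, and continues.

**Theorem 3.2.** *For every quasi-metric space and every $\varepsilon>0$,*

(a) $R(2\varepsilon)\le53\,\Gamma(\varepsilon)$;

(b) $\Gamma(\varepsilon)\le11\,R(\varepsilon/25)$.

*Proof.* (a) We may suppose that $\Gamma(\varepsilon)<\infty$. By Lemma 2.1(a), $\log|\mathcal A|\le\Gamma(\varepsilon)$ after the first evaluation.

Let $x$ be the central point at some stage, let $t=f(x)$, and let $\mathcal A'$ be the family at the next stage. A witness $w$ for $A\in\mathcal A'$ at the next stage is also a witness at the present one. In addition, it satisfies
$$t-d(x,a)+\varepsilon\le w(a)\le t+d(a,x)-\varepsilon,\qquad a\in A.\tag{3.3}$$
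In particular $\mathcal A'\subset\mathcal A$ and $x\notin A$. There are three cases.

- If $t<u(x)+\varepsilon$, then $w_A^-(a)-d(a,x)\le t-\varepsilon<u(x)$ for all $a\in A$. Hence $x\notin\sigma^-(A)$ for every $A\in\mathcal A'$.
- If $t>U(x)-\varepsilon$, then $w_A^+(a)+d(x,a)\ge t+\varepsilon>U(x)$ for all $a\in A$. Hence $x\notin\sigma^+(A)$ for every $A\in\mathcal A'$.
- If $u(x)+\varepsilon\le t\le U(x)-\varepsilon$, then by (3.3) the value $w(x)=t$ extends $w$ to a witness for $A\cup\{x\}$ at the present stage. The sets $A$ and $A\cup\{x\}$, for $A\in\mathcal A'$, are $2|\mathcal A'|$ distinct members of $\mathcal A$.

In every case $|\mathcal A'|\le\frac{74}{75}|\mathcal A|$. Thus the method stops after at most $1+52\Gamma(\varepsilon)\le53\Gamma(\varepsilon)$ evaluations. At that time, for $x\in X$ and $s=\pi(x)$,
$$U(x)-u(x)\le U(s)-u(s)+d(x,s)+d(s,x)<4\varepsilon.$$
Since $u\le f\le U$, the error is at most $2\varepsilon$.

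(b) Put $\eta=\varepsilon/25$ and suppose that $n=R(\eta)<\infty$. Let $S$ be any non-empty $\varepsilon$-discrete set, and let $\mathcal C$ be the family of its cyclically $\varepsilon$-separated subsets. We compare the number of semi-Lipschitz functions on $S$ at a coarse and at a fine resolution. The method bounds the ratio of these numbers from above, while $|\mathcal C|$ bounds it from below.

*Step 1: functions in a band.* Let $g$ be semi-Lipschitz on a finite non-empty set $Y$, and let $m\ge1$ be an integer. We claim that the semi-Lipschitz functions $\varphi$ on $Y$ with $g\le\varphi\le g+m\eta$ split into at most $(m+1)^n$ classes of uniform diameter at most $3\eta$.

Indeed, the two inequalities persist for the maximal extensions to $X$. Apply Lemma 2.2 to these extensions, with $\tau=\eta$ and an optimal method, and classify by transcript. If the output is $h$, then $h-2\eta\le\varphi\le h+\eta$ on $Y$. This proves the claim.

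In particular, suppose that $w$ has slack $\varepsilon/2$ on a set $C$. The $2^{|C|}$ functions $w+4\eta\mathbf 1_B$, $B\subset C$, are semi-Lipschitz and lie in different classes. Therefore
$$2^{|C|}\le5^n,\qquad\text{and so}\qquad3^{|C|}\le13^n.\tag{3.4}$$

*Step 2: the two resolutions.* Let $\mathcal G$ be a maximal family of semi-Lipschitz functions on $S$ such that $\operatorname{osc}_S(g-g')>5\varepsilon$ for distinct members. It is finite, because the semi-Lipschitz functions vanishing at a given point form a bounded subset of $\mathbb R^S$.

After adding a constant, every semi-Lipschitz function on $S$ lies between $g$ and $g+125\eta$ for some $g\in\mathcal G$. By Step 1, all semi-Lipschitz functions on $S$ can be divided into at most $126^n|\mathcal G|$ classes, within each of which
$$\operatorname{osc}_S(\varphi-\varphi')\le6\eta<\varepsilon/4.\tag{3.5}$$

*Step 3: a set which nearly determines $g$.* For $g\in\mathcal G$ put $d_g(x,y)=d(x,y)-g(x)+g(y)$. This function is non-negative and satisfies the triangle inequality. On $S$, draw $x\to y$ when $x\ne y$ and $d_g(x,y)<\varepsilon$.

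By the theorem of Chvátal and Lovász [4], every finite digraph has an independent set from which each vertex can be reached by a directed path with at most two arcs. Let $B_g$ be such a set. Then $g$ has slack $\varepsilon$ on $B_g$, so $B_g\in\mathcal C$. Also, for each $y\in S$ there is $b\in B_g$ with
$$g(y)<g(b)-d(b,y)+2\varepsilon.\tag{3.6}$$

*Step 4: counting pairs.* For every cyclically $(\varepsilon/2)$-separated $C\subset S$, fix a function $w_C$ on $C$ with slack $\varepsilon/2$. Given $(A,g)\in\mathcal C\times\mathcal G$, put $C=A\cup B_g$. By Lemma 2.1(b), $w_C$ is defined. The function $(g+w_C)/2$ has slack $\varepsilon/4$ on $C$. Let $F_{A,g}$ be its minimal extension to $S$.

Suppose that $F_{A,g}$ and $F_{A',g'}$ lie in the same class of Step 2. By (3.5) and Lemma 2.1(c), the two pairs have the same set $C$. On $C$ we then have $g-g'=2(F_{A,g}-F_{A',g'})$, so that $\operatorname{osc}_C(g-g')\le12\eta$.

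Suppose, in addition, that $B_g=B_{g'}=B$. From (3.6) and $g'(y)\ge g'(b)-d(b,y)$ we obtain
$$\max_S(g-g')\le\max_B(g-g')+2\varepsilon.$$
The same holds with $g$ and $g'$ exchanged. Hence $\operatorname{osc}_S(g-g')\le12\eta+4\varepsilon<5\varepsilon$, and $g=g'$.

Thus a pair $(A,g)$ is determined by the class of $F_{A,g}$ together with the sets $A$ and $B_g$. The class determines their union $C$, which leaves at most $3^{|C|}$ choices for them. By (3.4),
$$|\mathcal C|\,|\mathcal G|\le13^n\cdot126^n\,|\mathcal G|\le2^{11n}|\mathcal G|.$$
Dividing by $|\mathcal G|$ and taking the supremum over $S$ proves (b). □

**Corollary 3.3.** *Let $R_\Delta(\varepsilon)$ be the least worst-case total number of evaluations of $f$ and $g$ needed to find $\sup(f-g)$ within $\varepsilon$, for all $f,g\in\mathcal F$. Then*
$$\tfrac1{11}\Gamma(25\varepsilon)\le R_\Delta(\varepsilon)\le106\,\Gamma(\varepsilon/4).$$

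*Proof.* Recovering both functions gives $R_\Delta(\varepsilon)\le2R(\varepsilon/2)$. Conversely, run a method for the difference on the pair $(f,f)$, and let $u,U$ be the extensions of all the observed values. The pair $(U,u)$ gives the same answers, so $\sup(U-u)\le2\varepsilon$. Hence $R(\varepsilon)\le R_\Delta(\varepsilon)$, and Theorem 3.2 applies. □

The third method uses comparisons only. Let
$$\Omega=\{(s,t)\in S\times\varepsilon\mathbb Z:\ -d(\theta,s)+\varepsilon\le t\le d(s,\theta)-\varepsilon\}.$$
For distinct elements of $\Omega$, draw $(s,t)\to(s',t')$ when $t-t'>d(s,s')-\varepsilon$. Perform elimination on this finite digraph. At the chosen vertex $(s,t)$, ask whether $f(s)\ge t$. If so, delete $N^+[(s,t)]$, and otherwise delete $N^-[(s,t)]$. Return the mean of the pointwise supremum and infimum of the functions in $\mathcal F_0$ which are consistent with the answers.

**Theorem 3.4.** *For every quasi-metric space and every $\varepsilon>0$,*
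$$K(\varepsilon)\le Q(\varepsilon),\qquad Q(5\varepsilon/2)\le52\,K(\varepsilon/5).$$

*Proof.* The first inequality holds because $n$ questions allow at most $2^n$ outputs.

Suppose that $K(\varepsilon/5)<\infty$. A subset of $\mathcal F_0$ with mutual uniform distances at least $\varepsilon/2$ has at most $2^{K(\varepsilon/5)}$ elements. The functions $d(\cdot,s)-d(\theta,s)$, with $s$ in an $\varepsilon$-discrete set, form such a subset. Hence $P(\varepsilon)<\infty$, and the method is defined.

Let $I\subset\Omega$ be independent. Then $I\cup\{(\theta,0)\}$ is the graph of a function with slack $\varepsilon$ on a subset of $S$. Let $F_I\in\mathcal F_0$ be its minimal extension. If $\sup|F_I-F_{I'}|<\varepsilon/2$, the two subsets coincide by Lemma 2.1(c). The values on them coincide too, being multiples of $\varepsilon$, and so $I=I'$. Thus there are at most $2^{K(\varepsilon/5)}$ independent sets. By Corollary 2.5, at most $52K(\varepsilon/5)$ questions are asked.

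If a vertex $(s,t)$ is deleted after a positive answer, then every consistent function satisfies $f(s)>t-\varepsilon$. If it is deleted after a negative answer, then every consistent function satisfies $f(s)<t+\varepsilon$.

Let $f,f'\in\mathcal F_0$ be consistent with the answers, and suppose that $f(s)-f'(s)\ge3\varepsilon$ for some $s\in S$. Choose $t\in\varepsilon\mathbb Z$ with $f'(s)+\varepsilon\le t\le f(s)-\varepsilon$. Then $(s,t)\in\Omega$, but this vertex cannot have been deleted in either way. Therefore $|f-f'|<3\varepsilon$ on $S$. By (3.1), $|f-f'|<5\varepsilon$ on $X$, and the error is at most $5\varepsilon/2$. □

After rescaling $\varepsilon$, Theorems 3.1, 3.2 and 3.4 give (1.1), (1.2) and (1.3).

**Remark 3.5.** Let $R^*(\varepsilon)$ be defined like $R(\varepsilon)$, but with nodes fixed in advance. Then
$$P(5\varepsilon)\le R^*(\varepsilon)\le P(\varepsilon).$$
For the upper bound, evaluate $f$ on $S$ and use (3.1). For the lower bound, let $Z$ be the set of nodes and let $x\in X$. For the function $f=\frac12\big(d(\cdot,x)-d(x,\cdot)\big)\in\mathcal F$ we have
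$$U(x)-u(x)=\min_{z\in Z}\{d(x,z)+d(z,x)\}.$$
This number must be at most $2\varepsilon$. Distinct points of a $5\varepsilon$-discrete set therefore require distinct nodes.

**Remark 3.6.** Let $X=[0,1]$ and $d(x,y)=\max\{x-y,0\}^\alpha$, where $0<\alpha<1$. Then $\mathcal F$ consists of the non-decreasing $\alpha$-Hölder functions with constant $1$, and $P(\varepsilon)\asymp\varepsilon^{-1/\alpha}$ as $\varepsilon\to0$.

A separated set has at most one point. A cyclically $\varepsilon$-separated set has at most $1/\varepsilon$ points, as one sees by visiting them in increasing order. Conversely, every set whose gaps are at least $2\varepsilon$ is cyclically $\varepsilon$-separated. One obtains such sets by choosing one point of a grid of mesh $\varepsilon^{1/\alpha}$ in each interval $[4j\varepsilon,(4j+2)\varepsilon]\subset[0,1]$. Hence, with constants depending on $\alpha$,
$$L(\varepsilon)\asymp\log\frac1\varepsilon,\qquad R(\varepsilon)\asymp\frac1\varepsilon\log\frac1\varepsilon,\qquad R^*(\varepsilon)\asymp\varepsilon^{-1/\alpha}.$$
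The last two orders are those found by Korneichuk [7].

**Remark 3.7.** Let $X$ be a finite partially ordered set, with $d(x,y)=0$ if $x\le y$ and $d(x,y)=1$ otherwise. Then $\mathcal F$ consists of the order-preserving functions of oscillation at most $1$. Let $a_k$ be the number of subsets which contain no chain of $k+1$ elements.

The steps of length $1$ cut a cycle into chains, and a chain visited in increasing order gives a cycle of length $1$. It follows that $\Lambda(\varepsilon)=\log a_1$ and $\Gamma(\varepsilon)=\log a_{\lfloor1/\varepsilon\rfloor}$ for $\varepsilon\le1$. Sorting the points of a subset by height gives $a_{jk}\le a_k^j$. Therefore, for $\varepsilon\le1/25$ and with absolute constants,
$$L(\varepsilon)\asymp\log a_1,\qquad R(\varepsilon)\asymp\log a_{\lfloor1/\varepsilon\rfloor}.$$
The first relation corresponds to the search bound of Linial and Saks. The second is its counterpart for the recovery of real-valued monotone functions.
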